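# Quadratic Query Complexity for Smooth Bellman Fixed Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Bellman equations nest expectations inside nonlinear backups to infinite depth. A recent theorem shows that their solution at a prescribed root can be estimated to RMS error $\varepsilon$ with $\varepsilon^{-2}\exp(O([\log(1+\log(1/\varepsilon))]^2+1))$ transition queries. We give a short proof under the same assumptions, and it yields the stronger bound $O(\varepsilon^{-2})$. The budget holds on every run, and confidence $1-\delta$ costs a further factor $1+\log(1/\delta)$. The proof constructs an unbiased sampler for value iteration whose second moment and expected cost are bounded independently of depth. It consists of three elementary lemmas and an induction on the depth.

## 1 Introduction

A simulator estimates one expectation to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ samples. In planning, each sample also needs a continuation value, which is a nonlinear function of further expectations. The question is how much this recursion costs when the nonlinearity is smooth, as it is under entropy regularization.

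Anonymous (2027) proves that the additional cost is at most subpolynomial in $1/\varepsilon$. That proof starts from a fourth-power algorithm, couples recursive estimators at adjacent accuracies, and improves the exponent repeatedly while tracking the constants. It leaves exact quadratic complexity open. We show directly that error $\varepsilon$ and failure probability $\delta$ are attainable with a deterministic budget

$$N(\varepsilon,\delta)=O\big(\varepsilon^{-2}[1+\log(1/\delta)]\big).\tag{1}$$

The idea is to replace each backup by its tangent plane at a pilot estimate of fixed accuracy. By contraction, sampling the plane takes less than one recursive call on average. The remainder is small, so it can be sampled rarely without adding much variance. Apart from the pilot, whose cost is constant, each call therefore makes fewer than one further call on average.

| Method | Setting | Accuracy cost | Budget |
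|---|---|---|---|
| Grill et al. (2019) | Smooth regularized planning | $\widetilde O(\varepsilon^{-4})$ | Deterministic |
| Syed & Wang (2023) | Smooth nesting of fixed depth $D$ | $O_D(\varepsilon^{-2})$ | Expected |
| Anonymous (2027) | Section 3.1 | $\varepsilon^{-2}e^{O((\log\log(1/\varepsilon))^2)}$ | Deterministic |
| This paper | Section 3.1 | $O(\varepsilon^{-2})$ | Deterministic |

Table 1: Guarantees as $\varepsilon\to0$, with structural parameters fixed.

**Contributions.** First, we give a self-contained proof of Theorem 1 of Anonymous (2027) that needs no baseline algorithm, recursive coupling, or exponent bootstrap. Second, the proof removes the subpolynomial overhead, so the upper bound matches that paper's lower bounds up to structural constants. The whole argument is in Sections 4 and 5.

## 2 Related work

The closest work is Anonymous (2027), which contains the only earlier proof of the theorem known to us. Correcting a Taylor approximation through one sampled action is due to SmoothCruiser (Grill et al., 2019). The signed version and the use of a fixed-accuracy anchor appear in Anonymous (2027). Obtaining fixed accuracy from a tree of bounded depth is the sparse-sampling principle (Kearns et al., 1999). Appendix A compares the two proofs.

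We remove bias by randomized telescoping (McLeish, 2011; Rhee & Glynn, 2015; Blanchet & Glynn, 2015). Syed & Wang (2023) apply this technique recursively. In their analysis each nesting level halves the available moment order and multiplies the cost by a constant. Beretti et al. (2026) apply it to Picard iterations for semilinear heat equations, also with a decreasing moment order, and then cap the work. Our addition is a recursive step that preserves both a second-moment bound and a cost bound.

Other multilevel methods give polynomial complexity for Bellman equations (Beck et al., 2025; Meunier et al., 2025). Dam (2026) obtains exponent three from a second-order expansion. Belomestny (2026) obtains $\varepsilon^{-2+o(1)}$ for the hard maximum under continuity assumptions on the transitions.

Our other tools are classical: medians of means (Nemirovsky & Yudin, 1983), random termination for linear equations (Forsythe & Leibler, 1950), and restarting long computations (Luby et al., 1993).

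## 3 Problem, planning interpretation, and main result

### 3.1 Oracle model and smoothness

The model is that of Anonymous (2027). States lie in a measurable space, and there are $K<\infty$ actions. Querying $(s,a)$ produces a fresh pair $(r,S')$ with $|r|\le R$, whose two components may be dependent. Only these queries are charged.

For $x\in\mathbb R^K$ write $|x|=\max_a|x_a|$, and for a random vector write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Each state has a known differentiable backup $F_s:\mathbb R^K\to\mathbb R$. When $F=F_s$ is understood, its tangent plane at $x$ is

$$T_x(y)=F(x)+\nabla F(x)\cdot(y-x).$$

For every state and all $x,y$, we assume

$$F(0)=0,\qquad \|\nabla F(x)\|_1\le G,\tag{2}$$

$$|F(y)-T_x(y)|\le \tfrac L2|y-x|^2.\tag{3}$$

Backups, gradients, and the oracle kernel are jointly measurable. The parameters satisfy $R,G,L>0$, $0<\beta<1$, and $\alpha:=\beta G<1$. Put $B=R/(1-\alpha)$.

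By (2), the operator

$$(\mathcal TQ)(s,a)=\mathbb E[r+\beta F_{S'}(Q(S',\cdot))\mid s,a]$$

is an $\alpha$-contraction in the supremum norm and preserves the ball of radius $B$. Its bounded fixed point is $Q^\star$, and $V^\star(s)=F_s(Q^\star(s,\cdot))$. For all integers $k,H\ge0$, the iterates $Q_k=\mathcal T^k0$ therefore satisfy

$$\|Q_k\|_\infty\le B,\qquad \|Q_k-Q^\star\|_\infty\le\alpha^kB,\qquad \|Q_k-Q_{k\wedge H}\|_\infty\le\alpha^HB,\tag{4}$$

where $k\wedge H=\min\{k,H\}$.

### 3.2 Regularized planning and local decisions

The main example is the entropy backup $F_\tau(q)=\tau\log(K^{-1}\sum_ae^{q_a/\tau})$, for which $G=1$ and $L=1/\tau$. For fixed $\tau>0$, the theorem below gives a root decision with regularized loss at most $\eta$, with probability at least $1-\delta$, from $O(\eta^{-1}[1+\log(1/\delta)])$ queries. Appendix B contains the short deduction.

### 3.3 Main guarantee

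**Theorem 1.** *In the model of Section 3.1, there is a computable constant $C_\star$, depending only on $(\beta,G,L,K,R)$, such that the following hold for every admissible model and prescribed root $(s,a)$.*

1. *For $0<t\le1$, an explicit algorithm estimates $Q^\star(s,a)$ with RMS error at most $t$, using at most $C_\star t^{-2}$ queries on every run.*
2. *For $0<\varepsilon\le1$ and $0<\delta<1$, an explicit algorithm satisfies $\Pr(|\widehat Q-Q^\star(s,a)|>\varepsilon)\le\delta$, using at most $C_\star\varepsilon^{-2}[1+\log(1/\delta)]$ queries on every run.*

*Both statements also hold for $V^\star(s)$.*

This implies Theorem 1 of Anonymous (2027), in which a subpolynomial function of the accuracy takes the place of $C_\star$.

## 4 An unbiased sampler with bounds independent of depth

### 4.1 From second moments to a small tangent difference

Taylor's bound squares the estimation error, so controlling its second moment requires a fourth moment. A median of three supplies one.

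Suppose that for each action $a$ we can draw independent samples with mean $q_a$ and second moment at most $\sigma^2$. Define two estimates of $q\in\mathbb R^K$:

- $M_j$ averages $4^j$ samples in each coordinate.
- $X_j$ is the coordinatewise median of three independent copies of $M_j$.

They use $K4^j$ and $3K4^j$ samples, respectively. Set $h_j=\sqrt{2K}\,\sigma2^{-j}$.

**Lemma 2.** *We have $\mathbb EM_j=q$, $\|M_j-q\|_{L^2}\le h_j$, and $\|X_j-q\|_{L^4}\le h_j$.*

*Proof.* Each coordinate of $M_j$ is unbiased with variance at most $\sigma^24^{-j}$, which gives the first two claims. Let $e_1,e_2,e_3$ be the independent errors of the three averages in one coordinate. At least two of them are as large in absolute value as their median. Hence

$$\mathbb E\,[\operatorname{med}(e_1,e_2,e_3)^4]\le\mathbb E[e_1^2e_2^2+e_1^2e_3^2+e_2^2e_3^2]\le3\sigma^416^{-j}.$$

Summing over coordinates gives $\mathbb E|X_j-q|^4\le3K\sigma^416^{-j}\le h_j^4$. □

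The median may be biased, so we use it only as a point of tangency. The tangent plane is then evaluated at an independent mean.

**Lemma 3.** *Let $F$ satisfy (3), and let $M$ be independent of $(X,X')$. If $\|X-q\|_{L^4}$, $\|X'-q\|_{L^4}$, and $\|M-q\|_{L^2}$ are all at most $h$, then*

$$\|T_X(M)-T_{X'}(M)\|_{L^2}\le8Lh^2.$$

*Proof.* Put $\rho=\max\{|X-q|,|X'-q|\}$, so that $\mathbb E\rho^4\le2h^4$. Consider the affine function $\ell=T_X-T_{X'}$. Comparing both planes with $F$ through (3) gives

$$|\ell(q)|\le L\rho^2,\qquad |\ell(q\pm\rho u)|\le4L\rho^2\quad\text{for }|u|\le1.$$

Subtracting the values at $q\pm\rho u$ gives $|\nabla\ell\cdot u|\le4L\rho$. This also holds when $\rho=0$, since then $\ell=0$. Thus

$$|\ell(M)|\le L\rho^2+4L\rho\,|M-q|.$$

By independence, the right side has $L^2$ norm at most $(2^{1/2}+4\cdot2^{1/4})Lh^2\le8Lh^2$. □

### 4.2 The recursive routine

Set

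$$\sigma=\frac{3B}{1-\sqrt\alpha},\qquad \Lambda=256KL\sigma^2.$$

Let $m$ be the least positive integer such that

$$4h_m+\Lambda2^{-m/2}\le B,\qquad \theta:=\alpha+5K2^{-m}<1.\tag{5}$$

Let $H$ be the least positive integer with $\alpha^HB\le h_m$. None of these constants depends on the target accuracy.

Define $Y_0(s,a)=0$, at no cost, and continue as follows.

> **Routine $Y_{k+1}(s,a)$.** Query $(r,S')$ at $(s,a)$ and put $F=F_{S'}$. Every recursive call below uses fresh randomness.
>
> 1. **Pilot.** Build $X_m$ from the samplers $Y_{k\wedge H}(S',\cdot)$. Put $g=\nabla F(X_m)$.
>
> 2. **Linear term.** Select at most one action, choosing $b$ with probability $\beta|g_b|$. If $b$ is selected, set $U=\operatorname{sgn}(g_b)\,Y_k(S',b)$. If none is selected, set $U=0$.
>
> 3. **Remainder.** Independently select at most one level, choosing $j>m$ with probability $8^{-j}$. If $j$ is selected, build $M_j,X_j,X_{j-1}$ independently from the samplers $Y_k(S',\cdot)$, except that $X_m$ always means the pilot. Set
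> $$\Delta_j=T_{X_j}(M_j)-T_{X_{j-1}}(M_j),\qquad W=8^j\Delta_j.$$
> If no level is selected, set $W=0$.
>
> 4. **Return** $r+\beta T_{X_m}(0)+U+\beta W$.

The selection probabilities are valid because $\beta\|g\|_1\le\alpha<1$ and $\sum_{j>m}8^{-j}<1$. Each call makes finitely many calls of smaller depth, so the routine terminates. Its law is measurable in $(s,a)$ by induction on $k$.

### 4.3 Mean, second moment, and expected cost

**Proposition 4.** *Put $D=3K4^m+2$ and $C=D^{H+1}/(1-\theta)$. For every $k\ge0$ and every $(s,a)$,*

$$\mathbb EY_k(s,a)=Q_k(s,a),\qquad \mathbb E[Y_k(s,a)^2]\le\sigma^2,\qquad \mathbb E\,\mathrm{Cost}(Y_k(s,a))\le C.$$

*Proof.* We prove the first two claims together by induction. They hold at depth zero. Assume them at all depths up to $k$, condition on the first observation $(r,S')$ of $Y_{k+1}(s,a)$, and put $q=Q_k(S',\cdot)$.

By (4), the mean vector of the pilot's samples is within $\alpha^HB\le h_m$ of $q$. Lemma 2 therefore gives

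$$\|X_j-q\|_{L^4}\le2h_j\qquad(j\ge m),\tag{6}$$

including for the pilot. Since $2h_{j-1}=4h_j$, Lemma 3 yields

$$\|\Delta_j\|_{L^2}\le8L(4h_j)^2=\Lambda4^{-j}\qquad(j>m).\tag{7}$$

*Mean.* Write $\mu_j=\mathbb ET_{X_j}(q)$. By (3) and (6), $\mu_j\to F(q)$. Step 2 gives $\mathbb E[U\mid X_m]=\beta g\cdot q$, so

$$\mathbb E[\beta T_{X_m}(0)+U]=\beta\mu_m.$$

Tangent planes are affine, and $M_j$ has mean $q$ and is independent of $(X_j,X_{j-1})$. Hence $\mathbb E\Delta_j=\mu_j-\mu_{j-1}$. By (7), $\sum_j\mathbb E|\Delta_j|<\infty$, so

$$\mathbb EW=\sum_{j>m}(\mu_j-\mu_{j-1})=F(q)-\mu_m.$$

The output thus has conditional mean $r+\beta F(q)$. Averaging over $(r,S')$ gives $Q_{k+1}(s,a)$.

*Second moment.* We again condition on $(r,S')$. Step 2 makes its call with probability at most $\alpha$, so $\mathbb EU^2\le\alpha\sigma^2$. By (7),

$$\mathbb EW^2=\sum_{j>m}8^j\,\mathbb E\Delta_j^2\le\Lambda^2\sum_{j>m}2^{-j}=\Lambda^22^{-m}.$$

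By (2), $|T_x(0)|\le2G|x|$. By (4) and (6), $\|X_m\|_{L^2}\le B+2h_m$. Minkowski's inequality now gives

$$\begin{aligned}\|Y_{k+1}(s,a)\|_{L^2}&\le R+2\alpha(B+2h_m)+\sqrt\alpha\,\sigma+\Lambda2^{-m/2}\\&\le3B+\sqrt\alpha\,\sigma=\sigma,\end{aligned}$$

where the second line uses $R+2\alpha B\le2B$ and (5). The bound holds for every $(r,S')$, hence also unconditionally. This completes the induction.

*Cost.* Let $c_k=\sup_{s,a}\mathbb E\,\mathrm{Cost}(Y_k(s,a))$. Level $j$ of Step 3 makes at most $K(4^j+3\cdot4^j+3\cdot4^{j-1})\le5K4^j$ calls. The expected number of calls in Steps 2 and 3 is therefore at most

$$\alpha+\sum_{j>m}8^{-j}\,5K4^j=\theta.$$

The decision to make a call precedes that call's fresh randomness, so

$$c_0=0,\qquad c_{k+1}\le1+3K4^m\,c_{k\wedge H}+\theta c_k.\tag{8}$$

This first gives $c_k\le D^k$ for $k\le H$. Substituting that bound into the pilot term gives $c_{k+1}\le D^{H+1}+\theta c_k$ for every $k$. Hence $c_k\le C$. □

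## 5 Deterministic budgets and confidence

### 5.1 Restarting with half as many samples

Proposition 4 bounds expected cost. To bound the cost of every run, we abandon any average that becomes too expensive and try one of half the size.

**Lemma 5.** *Suppose a sampler $Y$ has mean $\mu$, second moment at most $\sigma^2$, and expected cost at most $C$. For every integer $i\ge0$, there is an estimator $Z_i$ such that*

$$\mathbb E(Z_i-\mu)^2\le2\sigma^22^{-i},\qquad \mathrm{Cost}(Z_i)\le8C2^i\ \text{ on every run}.$$

*Proof.* Take $Z_0=0$, which suffices because $\mu^2\le\sigma^2$. For $i\ge1$, begin drawing $2^i$ independent copies of $Y$, and abort if the next query would take the total above $4C2^i$. If all copies finish, return their average. Otherwise return a fresh copy of $Z_{i-1}$.

By induction, the cost is at most $4C2^i+8C2^{i-1}=8C2^i$. Markov's inequality bounds the probability of aborting by $1/4$. When there is no abort, the output equals the average $\overline Y$ that an uninterrupted run would produce. Therefore

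$$\mathbb E(Z_i-\mu)^2\le\mathbb E(\overline Y-\mu)^2+\tfrac14\mathbb E(Z_{i-1}-\mu)^2\le\sigma^22^{-i}+\sigma^22^{-i}.\qquad\square$$

### 5.2 Proof of Theorem 1

*RMS error.* Given $t\in(0,1]$, take the least nonnegative integers $k$ and $i$ with $\alpha^kB\le t/2$ and $2^i\ge8\sigma^2t^{-2}$. Apply Lemma 5 to $Y_k(s,a)$, using Proposition 4. The result has RMS error at most $t/2$ for $Q_k(s,a)$. By (4), its RMS error for $Q^\star(s,a)$ is at most $t$. Every run costs at most

$$8C2^i\le8C(1+16\sigma^2)\,t^{-2}.$$

*State values.* Estimate all $K$ coordinates of $Q^\star(s,\cdot)$ at tolerance $t/\max\{1,G\sqrt K\}$, and call the resulting vector $\widehat q$. By (2),

$$\mathbb E|F_s(\widehat q)-V^\star(s)|^2\le G^2\sum_a\mathbb E|\widehat q_a-Q^\star(s,a)|^2\le t^2.$$

This multiplies the budget by $K\max\{1,G^2K\}$.

*Confidence.* For either target, take the median of $n=2\lceil4\log(1/\delta)\rceil+1$ independent runs at tolerance $\varepsilon/2$. By Markov's inequality for the squared error, each run errs by more than $\varepsilon$ with probability at most $1/4$. The median can do so only if at least half the runs do. By Hoeffding's inequality, this has probability at most $e^{-n/8}\le\delta$.

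Since $n\le8[1+\log(1/\delta)]$, all claims hold with

$$C_\star=256\,C\,(1+16\sigma^2)\,K\max\{1,G^2K\}.\qquad\square$$

## 6 Limits and open questions

For the same class and sufficiently small $\varepsilon$, Anonymous (2027, Propositions 9 and 10) proves two lower bounds on deterministic budgets. RMS error $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ queries, and error $\varepsilon$ with failure probability $\delta\le1/4$ requires $\Omega(\varepsilon^{-2}\log(1/\delta))$. Theorem 1 matches both.

The constant $C_\star$ is exponential in the pilot depth $H$, and we make no claim of practical efficiency. It also grows with $K$, $L$, and $1/(1-\alpha)$, so the theorem gives no quadratic rate for the hard maximum. The optimal dependence on these parameters is not determined here.

## AI use statement

An AI model developed the proof and wrote this paper. The argument relies on no numerical computation and has not been checked in a proof assistant.

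## References

Anonymous. Nearly quadratic query complexity for smooth Bellman fixed points. Under review at ICLR, 2027.

C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization*, 91(1):26, 2025.

D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

T. Beretti, T. Do, A. Fernández-Hernández, A. Jentzen, and B. Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687, 2026.

J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Winter Simulation Conference*, 2015.

T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. In *ICML*, 2026. arXiv:2609.06484.

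G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4, 1950.

J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. In *NeurIPS*, 2019.

M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. In *IJCAI*, 1999.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17, 2011.

M. Meunier, C. Reisinger, and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

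C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*, 2023.

## Supplementary material

Neither appendix is needed for Theorem 1.

### A Proof-level comparison

| Step in Anonymous (2027) | Counterpart here |
|---|---|
| Separate initializer and fourth-power baseline (Lemma 12, Proposition 13, Corollary 14) | The pilot uses the same sampler at depth at most $H$. |
| Proposal floor and importance-weight moments (Lemma 3) | Action weights are $\pm1$. |
| Bias propagation through varying tolerances (Lemma 4) | The sampler is unbiased and has no tolerance parameter. |
| Coupling along the recursion (Lemma 5) | Two planes are compared at one state, and all child calls are fresh. |
| Level costs and sample allocation (Lemma 7, Theorem 8) | The series $\sum_{j>m}2^{-j}$ bounds both the remainder's second moment and its number of calls. |
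| Exponent bootstrap and growth of constants (Proposition 2, Appendix C.3) | This step is not needed. |

The steps with no counterpart in the earlier proof are the median-of-three estimate (Lemma 2 here) and the restart argument (Lemma 5 here).

### B Regularized root-decision guarantee

Let $F=F_\tau$ and $q=Q^\star(s,\cdot)$. The regularized value of an action distribution $\pi$ is $J_q(\pi)=\pi\cdot q-\tau\sum_a\pi_a\log(K\pi_a)$, and its loss is $F(q)-J_q(\pi)$.

Given an estimate $\widehat q$, choose $\widehat\pi=\nabla F(\widehat q)$. Then $\tau\log(K\widehat\pi_a)=\widehat q_a-F(\widehat q)$, so $J_q(\widehat\pi)=T_{\widehat q}(q)$. By (3), the loss is at most $|q-\widehat q|^2/(2\tau)$.

For $0<\eta\le1/(2\tau)$, apply Theorem 1 to each coordinate with accuracy $\sqrt{2\tau\eta}$ and failure probability $\delta/K$. By a union bound, the loss is at most $\eta$ with probability at least $1-\delta$. The number of queries on every run is at most

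$$\frac{KC_\star}{2\tau\eta}\,[1+\log(K/\delta)].$$

For two actions, small $\eta$, and $\delta\le1/4$, this matches the $\Omega(\eta^{-1}\log(1/\delta))$ lower bound of Anonymous (2027, Proposition 15).
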